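# From VC dimension to random projections: compressible prototype classifiers in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Compressive learning fits a small model that was drawn at random before any data were seen. Kabán and Reeve measure the price of this by the compressive distortion, and bound it for Gaussian projections. We ask whether other random models can expose structure that all linear projections miss. We study this for prototype classifiers in an arbitrary norm on $\mathbb R^d$, where positive points lie within distance $1$ of an unknown centre and negative points at distance at least $K$. Suppose that some data-independent random class of VC dimension $k$ has compressive distortion at most $1/3$ on all such problems. We prove that the norm is then within a factor $O(K(k\log d)^8)$ of a norm of the form $\|Vx\|_1$. Consequently, a one-dimensional linear random projection also has distortion at most $1/3$, once $K$ is enlarged by a factor $O((k\log d)^8)$. The random class may use nonlinear, discontinuous features of unlimited precision, whereas the closest earlier theorem requires a sketch with a bounded number of bits. As an application, prototypes with a constant margin in the nuclear norm need random classes of dimension $d^{\Omega(1)}$.

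**Keywords** Random projection · Compressive distortion · VC dimension · Normed spaces

## 1 Introduction

One way to cope with high dimensional data is to fix a small model at random and fit only that model. The standard instance is random projection (RP) followed by empirical risk minimisation (ERM). Kabán and Reeve (2024) organised its analysis around the compressive distortion, which is the expected error with which a random auxiliary class imitates the target. Bounding this quantity led them to benign traits such as margins and spectral decay. They note that the auxiliary class can be chosen freely. Their examples all use a Gaussian matrix, and their distance-based classifiers are Euclidean.

This leaves open how much the method can see. When linear projections fail on a problem, the problem may have no compressible structure, or it may have structure that only a cleverer random class can expose. There are many candidates, including random features, hashing, and networks with random lower layers.

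We answer this question for the basic distance-based classifier, a single prototype with a margin, in every finite dimensional normed space. Up to a loss of margin that is polynomial in the VC dimension and in $\log d$, *if any data-independent random class works, then a linear random projection works*. At this level of precision, compressibility is governed by one trait: how well the norm embeds into $\ell_1$.

The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn (2018). They showed that an $s$-bit sketch which approximates a norm within a factor $K$ gives a linear embedding into $\ell_1$ with factor $O(Ks\log d)$. Such a sketch is a random class with $2^s$ members. Our theorem replaces the logarithm of the cardinality by the VC dimension, at the price of a larger polynomial. This is the extension that learning requires, since even a linear classifier on a few real features has infinitely many members. It does not follow by discretisation: Sauer's lemma on a grid gives $s$ of order $kd\log d$, for which the earlier bound is vacuous.

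The rest of this section gives the setting and an example. Section 2 contains the main theorem, its converse and a discussion of tightness. Section 3 applies them to particular norms. The longer proofs are in the appendices.

### 1.1 Problem setting

#### 1.1.1 Prototype learning

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with $d\ge2$, and let $K>1$. Let $\mathbb P$ be a distribution of $(X,Y)\in\mathbb R^d\times\{0,1\}$. The error of a classifier $h$ is $\mathrm{err}(h)=\mathbb P(h(X)\ne Y)$. The margin error of a prototype $a\in\mathbb R^d$ is

$$\mathrm{err}_K(a)=\mathbb P(Y=1,\ \|X-a\|>1)+\mathbb P(Y=0,\ \|X-a\|<K).$$

We call $\mathbb P$ *$K$-separated* if $\mathrm{err}_K(a)=0$ for some $a$. A larger margin $K$ makes the problem easier. The sample complexity of problems of this kind was studied by Ashlagi et al. (2026) and Ivanov et al. (2026).

Logarithms are natural, and $C,c>0$ denote universal constants.

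#### 1.1.2 Compression by an arbitrary random class

**Definition 1** (Random auxiliary class) Let $k\ge1$ be an integer. A random auxiliary class of dimension $k$ is a random non-empty set $\mathcal H_\omega$ of functions $\mathbb R^d\to\{0,1\}$ whose VC dimension is always at most $k$. Its law may depend on the norm and on $K$, but not on $\mathbb P$ or the data. We require only that its restriction to each finite set be a random variable. Its compressive distortion on a finitely supported $K$-separated distribution is

$$D(\mathbb P)=E_\omega\inf_{h\in\mathcal H_\omega}\mathrm{err}(h).$$

This is the quantity $D_k(g^*)$ of Kabán and Reeve for the 0–1 loss, with an arbitrary seed $\omega$ in place of the Gaussian matrix.

**Definition 2** (Compressible norm) A norm is *$(k,K)$-compressible* if one random auxiliary class of dimension $k$ has $D(\mathbb P)\le1/3$ for all finitely supported $K$-separated $\mathbb P$.

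The definition covers the following constructions.

1. Any random feature map followed by a class of VC dimension $k$. For halfspaces, closely related notions were studied by Kamath et al. (2020) and Chornomaz et al. (2025).
2. Classes of $[0,1]$-valued functions of pseudo-dimension $k$, with the absolute loss. Thresholding at a uniform random level, included in $\omega$, does not increase the distortion.
3. Weighted averages of any number of members of $\mathcal H_\omega$, with the absolute loss. This loss is affine in the prediction, so the infimum does not change.

### 1.2 A motivating example

Compressibility is a stronger requirement than learnability.

**Theorem 1** (Easy problems can resist all compression)

1. *In any norm, if $K>3$, there is a learner whose expected error from $N$ examples is at most $1/N$ on every $K$-separated distribution.*
2. *If $2<p\le\infty$ and the $\ell_p$ norm on $\mathbb R^d$ is $(k,K)$-compressible, then $k\ge c\,d^{1-2/p}/K^2$.*

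The proof is in Appendix 1. The first part is the triangle inequality observation of Ashlagi et al. (2026). The second has the form of the communication bound of Bar-Yossef et al. (2004), with VC dimension in place of bits. Obstructions to extending a partial class *exactly* to one VC class were found by Alon et al. (2021); see also Bourneuf et al. (2026). Here the class may be both random and approximate.

The example relies on a special feature of $\ell_p$. Our aim is to find the obstruction in an arbitrary norm.

## 2 Bounds for compressible norms

### 2.1 Learning from Cauchy projections

**Definition 3** ($\ell_1$-constant) The $\ell_1$-constant $c_1$ of a norm is the infimum of the numbers $\Lambda$ for which some matrix $V$, with finitely many rows, satisfies

$$\|x\|\le\|Vx\|_1\le\Lambda\|x\|\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

Given such a $V$, let $R=\Gamma V$, where $\Gamma$ has $r$ rows and independent standard Cauchy entries. For $u\in\mathbb R^r$, put $h_u(x)=1$ if more than half of the coordinates of $Rx-u$ have absolute value at most $2\Lambda$, and $h_u(x)=0$ otherwise. The following is the sketch of Indyk (2006), written as a learning guarantee.

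**Theorem 2** (Compressive ERM) *Suppose that (1) holds. For every distribution $\mathbb P$, an empirical risk minimiser $\hat h$ over $\{h_u:u\in\mathbb R^r\}$ on $N$ examples satisfies*

$$E\,\mathrm{err}(\hat h)\le\inf_a\mathrm{err}_{4\Lambda}(a)+e^{-r/13}+2\sqrt{\frac{2r\log(4N+1)}{N}}. \tag{2}$$

*Moreover, the class with $r=1$ shows that the norm is $(2,4\Lambda)$-compressible.*

*Proof* Each coordinate of $R(x-a)$ has the law of $\|V(x-a)\|_1\zeta$, with $\zeta$ standard Cauchy. We have $P(|\zeta|\le2)=P(|\zeta|>1/2)>0.7$. So, for a labelled point that respects the margin $4\Lambda$ around $a$, the coordinates vote correctly, independently, with probability above $0.7$. By Hoeffding's inequality, $h_{Ra}$ errs on that point with probability at most $e^{-0.08r}\le e^{-r/13}$.

On $N$ points, each coordinate of $u$ produces at most $4N+1$ patterns of votes. Symmetrisation and Massart's lemma now give (2). For $r=1$, the class consists of intervals on a line, so its VC dimension is at most $2$, and the error probability above is less than $0.3$. □

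### 2.2 From an arbitrary random class to a linear projection

Our main result shows that this sufficient condition is also necessary, up to a polynomial factor.

**Theorem 3** (Compressible norms embed into $\ell_1$) *For all $d\ge2$, $k\ge1$ and $K>1$, every $(k,K)$-compressible norm on $\mathbb R^d$ satisfies*

$$c_1\le C\,K\,(k\log d)^8 .$$

Combining it with Theorem 2 gives the following.

**Corollary 4** (Linear projections suffice) *Let a norm on $\mathbb R^d$ be $(k,K)$-compressible, and put $K'=CK(k\log d)^8$. Then one random linear functional, followed by an interval classifier, has compressive distortion at most $1/3$ on $K'$-separated distributions. With $r$ independent copies of this functional, compressive ERM satisfies (2) for every distribution, with $K'$ in place of $4\Lambda$.*

The proof of Theorem 3 has two ingredients. The first is the standard dual description of $c_1$. Call two probability measures $\alpha,\beta$ on the unit sphere of the norm a *$\Delta$-obstruction* if

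$$\Delta\,E_{x\sim\beta}|\xi(x)|\le E_{z\sim\alpha}|\xi(z)|\qquad\text{for every linear functional }\xi. \tag{3}$$

**Lemma 5** (Duality) *If a $\Delta$-obstruction exists, then $c_1\ge\Delta$. If $\Delta>1$ and no finitely supported $\Delta$-obstruction exists, then $c_1\le4\Delta$.*

*Proof* For the first statement, sum (3) over the rows of a matrix satisfying (1).

For the second, let $\mathcal N$ be a finite $1/(4\Delta)$-net in the unit sphere. The vectors $(\|Vx\|_1)_{x\in\mathcal N}$ form a convex cone. Suppose that it misses the open cube $(1,\Delta)^{\mathcal N}$. Separation gives a nonzero vector $\lambda=\lambda^+-\lambda^-$ with

$$\sum_x\lambda_x^+|\xi(x)|\le\sum_x\lambda_x^-|\xi(x)|\quad\text{for all }\xi,\qquad \sum_x\lambda_x^+\ge\Delta\sum_x\lambda_x^-.$$

The second inequality forces $\lambda^+\ne0$, and the first then forces $\lambda^-\neq0$. Normalising these two vectors gives a $\Delta$-obstruction, a contradiction.

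Hence some $V$ has $1<\|Vx\|_1<\Delta$ on $\mathcal N$. By the net property, $\|Vx\|_1\le2\Delta$ on the whole sphere, and therefore also $\|Vx\|_1\ge1/2$ there. □

The second ingredient is the core of the paper. It says that if a VC class can tell a short random walk from the same walk followed by a jump, then a single character can tell a step from a jump. For a probability measure $\mu$ and a character $\chi$, write $\hat\mu(\chi)=\int\chi\,d\mu$.

**Theorem 6** (From a VC class to a character) *Let $G$ be a compact metrisable abelian group, and let $\mathcal S$ be a finite non-empty family of Borel subsets of $G$, of VC dimension at most $k$. Let $\mu,\nu$ be probability measures on $G$, with $\mu$ symmetric. For a positive integer $\ell$, put $m=25000k^2\ell^2$ and $n=6144m^4/\ell$, and assume that*

$$e^\ell\ge40\max\{m,\log|\mathcal S|\}. \tag{4}$$

*Write $w_t$ for a sum of $t$ independent draws from $\mu$, let $x\sim\nu$ be independent of these, and define*

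$$F(S,a)=P(a+w_n\in S)-P(a+w_n+x\in S).$$

*If $\int_G\max_{S\in\mathcal S}F(S,a)\,da\ge1/4$ for the Haar probability measure, then some character $\chi$ satisfies*

$$|\hat\mu(\chi)|^2\ge1/2,\qquad \mathrm{Re}\,\hat\nu(\chi)\le0.99 .$$

The size of $\mathcal S$ enters the length of the walk only through $\log\log|\mathcal S|$. This is why the dimension enters Theorem 3 only through $\log d$. Bounded VC dimension is known to give almost periodicity for dense subsets of groups (Alon et al., 2019; Sisask, 2021). In Theorem 6 the sets may have arbitrarily small measure, and they need not be translates of one another.

Theorem 6 is proved in Appendix 2. In Appendix 3 we apply it to a Cauchy walk on a torus to obtain Theorem 3.

### 2.3 Tightness

Let $K_k$ be the infimum of the margins at which a given norm is $(k,K)$-compressible. For $k\ge2$, Theorems 2 and 3 give

$$\frac{c_1}{C(k\log d)^8}\le K_k\le4c_1 .$$

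So, in every norm, we have determined the best margin up to a polylogarithmic factor whenever $k$ is polylogarithmic in $d$. A power of $k$ is unavoidable.

**Proposition 7** *The maximum norm on $\mathbb R^d$ is $(2d,2)$-compressible and has $c_1\ge\sqrt{d/2}$. Hence the exponent of $k$ in Theorem 3 cannot be lowered below $1/2$, whatever the power of $\log d$.*

*Proof* Axis-parallel boxes have VC dimension $2d$ and zero distortion. Let $\alpha$ be uniform on $\{\pm1\}^d$ and $\beta$ uniform on the standard basis. Khintchine's inequality gives $E_\alpha|\xi|\ge\|\xi\|_2/\sqrt2$, while $E_\beta|\xi|\le\|\xi\|_2/\sqrt d$. Apply Lemma 5. □

We do not claim that the exponent $8$ is optimal. Nor do we show that linear projections can match an arbitrary random class at the *same* margin. Removing all dependence on $d$ from Theorem 3 would answer a question of Kwapień about subspaces of $L_0$, as Andoni et al. (2018) observed in the special case of sketches.

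## 3 Benign and non-benign distances

### 3.1 Vector norms

For $1\le p\le2$, the space $\ell_p$ embeds isometrically into $L_1$ (Wojtaszczyk, 1991), so $c_1=1$. The same holds for every Mahalanobis norm. In these cases Theorem 2 gives compression to one dimension at a constant margin.

For $p>2$, Theorem 1 rules out all random classes of dimension below $c\,d^{1-2/p}/K^2$. For fixed finite $p$ and a sufficiently large constant margin, this is sharp up to a logarithmic factor. Indeed, Andoni (2017) gives a linear RP with $O(d^{1-2/p}\log d)$ rows whose largest coordinate estimates $\|x\|_p$ within a constant factor, and boxes in $r$ dimensions have VC dimension $2r$.

### 3.2 The nuclear norm

Kabán and Reeve found that a small nuclear norm of the *parameter* is benign for quadratic models. We show that the nuclear norm is not benign as a *distance* between matrix-valued inputs, such as covariance matrices.

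The method of Theorem 1 cannot show this. It needs $t$ unit vectors whose signed sums have norm much smaller than $\sqrt t$, and there are none, because the nuclear norm has cotype 2 (Tomczak-Jaegermann, 1974).

**Proposition 8** *If the nuclear norm on $q\times q$ matrices, $q\ge2$, is $(k,K)$-compressible, then*

$$k\ge\frac{c\,q^{1/16}}{K^{1/8}\log q}.$$

*Proof* That $c_1$ is at least of order $\sqrt q$ goes back to Pisier (1978); we include a short argument. Let $\alpha$ be the law of $uv^T/q$ for independent uniform sign vectors $u,v$. Let $\beta$ be the law of $O/q$ for a uniform signed permutation matrix $O$. Both are supported on the unit sphere.

For $\xi=\langle\Xi,\cdot\rangle$, two applications of Khintchine's inequality give $E_\alpha|\xi|\ge\|\Xi\|_F/(2q)$. A second moment calculation gives $E_\beta|\xi|\le\|\Xi\|_F/q^{3/2}$. Thus $c_1\ge\sqrt q/2$ by Lemma 5. Now apply Theorem 3 with $d=q^2$. □

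In particular, at a constant margin, every data-independent random feature map needs polynomially many features before a linear classifier can reach error $1/3$ on all these problems.

## 4 Conclusions

For prototype classifiers in normed spaces, the freedom to choose the auxiliary class adds little to what linear projections already offer. Any data-independent random class of VC dimension $k$ can be replaced by a one-dimensional Cauchy projection, at the cost of a factor $O((k\log d)^8)$ in the margin. The trait behind compressibility is therefore embeddability into $\ell_1$, up to this factor. It remains to find the best exponent of $k$, and to decide whether $p$-stable projections with $p<1$ allow a loss that is independent of $d$.

## Appendix 1 Proof of Theorem 1

For the first part, output the ball of radius $2$ around a positive example, or the constant $0$ if there is none. The ball makes no errors, by the triangle inequality. With $\pi=\mathbb P(Y=1)$, the expected error is $\pi(1-\pi)^N\le1/N$.

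For the second part, rescale so that the norm is $d^{-1/p}\|\cdot\|_p$. Let $s$ be the least odd integer with $s\ge Kd^{1/p}$, so $s\le3Kd^{1/p}$. Let $i$ be uniform in $\{1,\dots,d\}$ and $\theta$ uniform in $\{\pm1\}^d$, independently. For odd $t$, put

$$X_t=a+te_i+\sum_{j\ne i}\theta_je_j .$$

For fixed $a$, the equal mixture of $(X_1,1)$ and $(X_s,0)$ is $K$-separated. A classifier $h$ has error $\frac12-\frac12(Eh(X_1)-Eh(X_s))$ on it.

Now take $a$ uniform in $\{1,\dots,Q\}^d$. By averaging, there are a seed $\omega$ and classifiers $h_a\in\mathcal H_\omega$ for which the numbers $p_t=E\,h_a(X_t)$ satisfy $p_1-p_s\ge1/3$. Put $b=a+\theta$. For even $t$,

$$\frac{p_{t-1}-p_{t+1}}2=E\,\frac1d\sum_{j=1}^d(-\theta_j)h_a(b+te_j)\le E\sup_{h\in\mathcal H_\omega}\frac1d\sum_{j=1}^d(-\theta_j)h(b+te_j).$$

The law of $(b,\theta)$ is within total variation distance $d/Q$ of the product law of $(a,\theta)$. By Lemma 12(c), the right hand side is therefore at most $C\sqrt{k/d}+2d/Q$. Summing over $t=2,4,\dots,s-1$ and letting $Q\to\infty$ gives $1/3\le Cs\sqrt{k/d}$. □

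## Appendix 2 Proof of Theorem 6

### Roadmap and tools

A set from a VC class can identify the prototype exactly, as singletons do. So we cannot bound the information it carries, as one does for a short sketch. Instead, we choose a randomised assignment of sets to prototypes that trades accuracy against mutual information almost optimally, as in rate–distortion theory. If this assignment revealed much about $m$ steps of the walk, we could redraw those steps, lower the information, and keep nearly all the accuracy. Hence it is insensitive to one step, while it remains sensitive to a jump. Parseval's identity turns this into a character.

The difficulty is to show that redrawing keeps the accuracy, since walks from different starting points may have mutually singular laws. This is the purpose of Lemma 10.

Several tools come from earlier work. Lemma 9 follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014). The counting inside a random superset in Lemma 10 is in the spirit of Alweiss et al. (2021). Random selectors between pairs of draws are used as in Steinke and Zakynthinou (2020). The passage from information to Hellinger distance follows Bar-Yossef et al. (2004) and Andoni et al. (2010).

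Put

$$\epsilon=e^{-\ell},\qquad\gamma=\ell/m,\qquad L=21k\ell .$$

By (4), $m\epsilon\le1/40$. Let $\tilde x$ equal $0$ or $x$, with probability $1/2$ each. For $b\in G$ and a tuple $\tau=(z_1,\dots,z_j)$ in $G$ with $j\le2m$, define

$$\kappa_{b,\tau}=\text{the law of }\ b+z_1+\dots+z_j+w_{n+m-j}+\tilde x .$$

Thus $j$ of the $n+m$ steps are fixed, and the others are random. The order of $\tau$ is irrelevant. If $z\in G^m$ and $a=b+\sum_iz_i$, then

$$|F(S,a)-F(S',a)|\le2\kappa_{b,z}(S\triangle S'). \tag{5}$$

Let $\mathcal T=\{S\triangle S':S,S'\in\mathcal S\}$. We write $z_J$ for the subtuple indexed by $J$, $z_{-i}$ for $z$ with entry $i$ deleted, and $\tau v$ for concatenation.

### A few steps account for every heavy set

In this subsection fix $b\in G$, and write $\phi_T(\tau)=\kappa_{b,\tau}(T)+\epsilon^3$.

**Lemma 9** *Fix $T\in\mathcal T$ and a tuple $\tau$ of length $j\le m$. Let $v$ consist of $t\le2m-j$ independent draws from $\mu$. Then*

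$$P\left(\left|\frac{\phi_T(\tau v)}{\phi_T(\tau)}-1\right|\ge\frac\gamma8\right)\le\frac1{4m}.$$

*Proof* We may assume $t\ge1$. Let $s=n+m-j\ge n$. The function

$$(y_1,\dots,y_s)\mapsto\frac{P_{\tilde x}\left(b+\sum_i\tau_i+\sum_iy_i+\tilde x\in T\right)+\epsilon^3}{\phi_T(\tau)}$$

is a probability density with respect to $\mu^{\otimes s}$. It is bounded by $2\epsilon^{-3}\le e^{4\ell}$, so its relative entropy is at most $4\ell$.

Its marginal on any $t$ coordinates has density $f(v)=\phi_T(\tau v)/\phi_T(\tau)$. There are at least $n/(2m)$ disjoint blocks of $t$ coordinates. Lemma 13(a) therefore gives

$$E[f\log f-f+1]=E[f\log f]\le8m\ell/n .$$

The function $u\log u-u+1$ is nonnegative, and it is at least $\eta^2/3$ when $|u-1|\ge\eta$ and $0<\eta\le1$. By Markov's inequality, the probability in question is at most

$$\frac{192}{\gamma^2}\cdot\frac{8m\ell}n=\frac{1536m^3}{\ell n}=\frac1{4m}.\qquad\square$$

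**Lemma 10** *With probability at least $1-\epsilon$ over $z\sim\mu^{\otimes m}$, the following holds simultaneously for all $T\in\mathcal T$. If $\kappa_{b,z}(T)\ge\epsilon$, then there is $J\subseteq\{1,\dots,m\}$ with $|J|<L$ and $\kappa_{b,z_J}(T)\ge\epsilon^3$.*

*Proof* Call a tuple $\tau$ *tight* if some $T\in\mathcal T$ satisfies

$$\phi_T(\tau_{-i})\le e^{-\gamma}\phi_T(\tau)\qquad\text{for every }i. \tag{6}$$

Suppose that $\kappa_{b,z}(T)\ge\epsilon$, and choose $J$ to maximise $e^{-\gamma|J|}\phi_T(z_J)$. Then $z_J$ is tight, and $\phi_T(z_J)\ge e^{-\gamma m}\phi_T(z)\ge\epsilon^2$. Hence $\kappa_{b,z_J}(T)\ge\epsilon^2-\epsilon^3\ge\epsilon^3$.

It remains to show that, with probability at least $1-\epsilon$, the tuple $z$ has no tight subtuple of length $L$ or more. For $1\le j\le m$, let $\pi_j$ be the probability that $j$ independent draws from $\mu$ form a tight tuple.

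Put $\delta=\gamma\epsilon^3/4$. Given $y\in G^{2m}$, call a $j$-element set $J\subseteq\{1,\dots,2m\}$ *visible* if some $T\in\mathcal T$ satisfies

$$\phi_T(y_{-i})+\delta\le\phi_T(y_{-i'})\qquad\text{for all }i\in J,\ i'\notin J. \tag{7}$$

*Tight tuples are often visible.* Let $y\sim\mu^{\otimes2m}$ and fix $J$. Condition on a tight value $\tau$ of $y_J$, and fix a set $T$ satisfying (6). For $i'\notin J$, the tuple $y_{-i'}$ extends $\tau$ by independent draws. For $i\in J$, the tuple $y_{-i}$ extends $\tau_{-i}$ by independent draws. By Lemma 9 and a union bound over the $2m$ indices, with probability at least $1/2$ all of the following hold:

$$\phi_T(y_{-i'})\ge\left(1-\tfrac\gamma8\right)\phi_T(\tau),\qquad
\phi_T(y_{-i})\le\left(1+\tfrac\gamma8\right)e^{-\gamma}\phi_T(\tau)\le\left(1-\tfrac{3\gamma}8\right)\phi_T(\tau).$$

Here we used $e^{-\gamma}\le1-\gamma/2$. Since $\phi_T(\tau)\ge\epsilon^3$, these inequalities imply (7). So each $J$ is visible with probability at least $\pi_j/2$.

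*Few sets are visible.* Fix $y$, and let $\kappa$ be the average of the $2m$ measures $\kappa_{b,y_{-i}}$. By Lemma 12(a), $\mathcal S$ has an $\epsilon^5$-net for $\kappa$ of size at most $(30\epsilon^{-5})^k\le e^{6k\ell}$. The symmetric differences of its members form a list of at most $e^{12k\ell}$ sets. For every $T\in\mathcal T$, some $T_0$ in this list has $\kappa(T\triangle T_0)\le2\epsilon^5$, and so

$$\max_i|\phi_T(y_{-i})-\phi_{T_0}(y_{-i})|\le4m\epsilon^5<\delta/2 .$$

The last inequality is equivalent to $32m^2\epsilon^2<\ell$, which holds because $m\epsilon\le1/40$. If $T$ satisfies (7), it follows that $\phi_{T_0}(y_{-i})<\phi_{T_0}(y_{-i'})$ for all $i\in J$ and $i'\notin J$. Thus $T_0$ and $j$ determine $J$. At most $e^{12k\ell}$ sets of size $j$ are therefore visible.

Together, the two estimates give $\binom{2m}j\pi_j\le2e^{12k\ell}$. Since $\binom mj\le2^{-j}\binom{2m}j$, the probability that $z$ has a tight subtuple of length at least $L$ is at most

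$$\sum_{j=L}^m\binom mj\pi_j\le4\cdot2^{-21k\ell}e^{12k\ell}\le\epsilon.\qquad\square$$

### Trading accuracy against information

A *channel* is a measurable map $q$ from $G$ to the probability vectors on $\mathcal S$. Let $A$ be Haar distributed, and let $S$ have conditional law $q(A)$. With $\mathrm I$ denoting mutual information, define

$$\Psi(q)=E\,F(S,A)-\epsilon\,\mathrm I(S;A).$$

The channel that picks a maximiser of $F(\cdot,a)$ has $\Psi\ge1/4-\epsilon\log|\mathcal S|\ge1/4-1/40$. From now on, fix a channel $q$ with $\Psi(q)\ge\sup\Psi-\epsilon$. Then

$$E\,F(S,A)\ge1/5. \tag{8}$$

Let $Z=(z_i^0,z_i^1)_{i\le m}$ consist of $2m$ independent draws from $\mu$, and let $\theta$ be uniform in $\{0,1\}^m$. Take $Z$, $\theta$ and the pair $(S,A)$ to be independent. Put

$$z^\theta=(z_i^{\theta_i})_{i\le m},\qquad B=A-\sum_iz_i^{\theta_i},\qquad W=(B,Z).$$

By translation invariance, $B$ is Haar distributed and $B,Z,\theta$ are independent. In particular, $z^\theta$ has law $\mu^{\otimes m}$ and is independent of $B$. We claim that

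$$\mathrm I(S;\theta\mid W)\le31k^2\ell^2. \tag{9}$$

*Clustering the sets.* Let $\kappa_W$ be the uniform mixture of the measures $\kappa_{B,\tau}$, where $\tau$ runs over all ways of choosing fewer than $L$ indices $i$ and one of $z_i^0,z_i^1$ for each. This mixture has at most $(2m+1)^L\le\epsilon^{-L}$ components, and it does not depend on $\theta$.

Choose an $\epsilon^{L+4}$-net of $\mathcal S$ for $\kappa_W$. Doing so greedily, in a fixed order, makes the choice measurable in $W$. By Lemma 12(a), the logarithm of its size is at most $k\ell(L+5)\le26k^2\ell^2$. Let $M$ be the first member of the net within distance $\epsilon^{L+4}$ of $S$.

*Redrawing the steps.* Let $(S',\theta')$ be a conditionally independent copy of $(S,\theta)$ given $(W,M)$, and put $A'=B+\sum_iz_i^{\theta'_i}$. Then $(S',\theta',W)$ has the same law as $(S,\theta,W)$. In particular $A'$ is Haar distributed, so the conditional law of the *original* set $S$ given $A'$ is a channel $q'$. We compare it with $q$.

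The sets $S$ and $S'$ are assigned to the same member of the net, so

$$\kappa_W(S\triangle S')\le2\epsilon^{L+4}<\epsilon^{L+3}.$$

Every component of $\kappa_W$ therefore gives $S\triangle S'$ mass less than $\epsilon^3$. With probability at least $1-\epsilon$, the conclusion of Lemma 10 holds for $b=B$ and $z=z^{\theta'}$. It holds for all $T\in\mathcal T$ at once, so on this event $\kappa_{B,z^{\theta'}}(S\triangle S')<\epsilon$. Using (5) on this event and $|F|\le1$ off it, we obtain

$$E\,F(S,A')\ge E\,F(S',A')-4\epsilon=E\,F(S,A)-4\epsilon. \tag{10}$$

Next, $(W,\theta)$ and $(A,Z,\theta)$ determine each other, and $(Z,\theta)$ is independent of $(S,A)$. Hence

$$\mathrm I(S;A)=\mathrm I(S;W,\theta)=\mathrm I(S;W)+\mathrm I(S;\theta\mid W).$$

Also, $A'$ is a function of $(W,\theta')$, and $\theta'$ is independent of $S$ given $(W,M)$. So $\mathrm I(S;\theta'\mid W)$ is at most the conditional entropy of $M$ given $W$, and

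$$\mathrm I(S;A')\le\mathrm I(S;W)+26k^2\ell^2 .$$

Combining these two relations with (10) and the choice of $q$ gives

$$\epsilon\ge\Psi(q')-\Psi(q)\ge-4\epsilon+\epsilon\left(\mathrm I(S;\theta\mid W)-26k^2\ell^2\right),$$

which proves (9).

### Extracting a character

Define $\bar q(b)=E\,q(b+w_{m-1})$. Let $\Phi(b)\in\mathbb R^{\mathcal S}$ be the vector of square roots of the entries of $\bar q(b)$. It has Euclidean norm $1$.

*One step changes $\Phi$ little.* The bits $\theta_i$ are independent of each other and of $W$. By Lemma 13(a) and data processing,

$$\mathrm I(S;\theta\mid W)\ge\sum_{i=1}^m\mathrm I(S,W;\theta_i)\ge\sum_{i=1}^m\mathrm I(S;\theta_i\mid B,z_i^0,z_i^1).$$

Given $(B,z_i^0,z_i^1,\theta_i)$, the law of $S$ is $\bar q(B+z_i^{\theta_i})$. Lemma 13(b) and (9) thus give

$$E\|\Phi(B+z_1^0)-\Phi(B+z_1^1)\|_2^2\le\frac{4\cdot31k^2\ell^2}m<\frac1{200}. \tag{11}$$

*A jump changes $\Phi$ noticeably.* Put $g_S(b)=P(b+w_{n-m+1}\in S)\in[0,1]$. Since $\mu$ is symmetric, $w_n$ has the law of $w_{n-m+1}-w_{m-1}$, with independent terms. A change of variables gives

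$$E\,F(S,A)=E_x\int_G\sum_{S\in\mathcal S}\left(\bar q_S(b)-\bar q_S(b-x)\right)g_S(b)\,db .$$

The inner sum is at most the total variation distance between $\bar q(b)$ and $\bar q(b-x)$. By Lemma 13(c), Jensen's inequality and (8),

$$E\|\Phi(B)-\Phi(B-x)\|_2^2\ge1/25, \tag{12}$$

where $x$ is independent of $B$.

*Parseval's identity.* Let $p(\chi)$ be the squared Euclidean norm of the Fourier coefficient of $\Phi$ at $\chi$. Then $\sum_\chi p(\chi)=1$, and (11) and (12) read

$$\sum_\chi p(\chi)\,2\left(1-|\hat\mu(\chi)|^2\right)<\frac1{200},\qquad\sum_\chi p(\chi)\,2\left(1-\mathrm{Re}\,\hat\nu(\chi)\right)\ge\frac1{25}.$$

By the first inequality, the characters with $|\hat\mu(\chi)|^2<1/2$ have total weight less than $1/200$. They contribute less than $1/50$ to the second sum. Hence some character with $|\hat\mu(\chi)|^2\ge1/2$ has $2(1-\mathrm{Re}\,\hat\nu(\chi))\ge1/50$. This proves Theorem 6. □

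## Appendix 3 Proof of Theorem 3

By Auerbach's lemma (Wojtaszczyk, 1991), we may choose coordinates in which

$$\|y\|_\infty\le\|y\|\le\|y\|_1 .$$

Then $c_1\le d$, so we may assume $k\le d$ and $K\le d$.

Fix finitely supported probability measures $\alpha=\sum_j\alpha_j\delta_{z_j}$ and $\beta$ on the unit sphere. We will find a linear functional that violates (3), with $\Delta=O(K(k\log d)^8)$ independent of $\alpha$ and $\beta$.

### Construction of the steps and jumps

Let $U=\sum_j\alpha_j\zeta_jz_j$, where the $\zeta_j$ are independent standard Cauchy variables. Then $U$ is symmetric, and

$$E\,e^{i\xi(U)}=\exp\left(-E_\alpha|\xi|\right). \tag{13}$$

**Lemma 11** *With $\rho=150(1+\log(300d^2))$, we have $P(\|U\|>\rho)\le1/100$.*

*Proof* Put $t_j=\alpha_j\zeta_j$. The density of $|t_j|$ at $t>0$ is at most $\alpha_j/t^2$. Split the terms of $U$ into three groups.

The probability that some $|t_j|$ exceeds $300$ is at most $1/300$. The terms with $d^{-2}<|t_j|\le300$ have expected total norm at most $\log(300d^2)$. The terms with $|t_j|\le d^{-2}$ form a sum $U_0$ of independent centred vectors. Since $\|z_j\|_2^2\le d$, we have $E\|U_0\|_2^2\le1/d$, and so $E\|U_0\|\le\sqrt d\,E\|U_0\|_2\le1$.

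Markov's inequality, applied to the last two groups, bounds the probability by $1/300+1/150$. □

Put $Q=1000d^2$. Take $\ell=\lceil C_0\log d\rceil$, with the universal constant $C_0$ large enough that, for all $d\ge2$,

$$e^\ell\ge40\max\{25000d^2\ell^2,\ 2d^2\log(2dQ)\}. \tag{14}$$

Let $m,n$ be as in Theorem 6, so $n=O(k^8\log^7d)$. Let $\mu$ be the law of $U/(2\rho n)$, and let $\nu$ be the law of $x=2Kx_0$ with $x_0\sim\beta$. By (13), $w_n$ has the law of $U/(2\rho)$. Therefore

$$P(\|w_n\|>1/2)\le1/100. \tag{15}$$

We also regard $\mu$ and $\nu$ as measures on the torus $G=\mathbb R^d/Q\mathbb Z^d$, which we identify with $[0,Q)^d$.

### Transferring the auxiliary class to the torus

Let $[y]$ denote $y$ with each coordinate rounded down to a multiple of $1/(2d)$, so that $\|y-[y]\|\le1/2$. For the random class $\mathcal H_\omega$ of Definition 2, put

$$\mathcal S_\omega=\big\{\{y\in[0,Q)^d:h([y])=1\}:h\in\mathcal H_\omega\big\}.$$

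This is a finite family of Borel sets, of VC dimension at most $k$. The grid has $(2dQ)^d$ points, so Lemma 12(b) gives $\log|\mathcal S_\omega|\le2d^2\log(2dQ)$. Thus (4) follows from (14).

Call $a$ *interior* if $a\in[3d,Q-3d)^d$. The other points have Haar measure at most $6d^2/Q=0.006$. For interior $a$, let $\mathbb P_a$ be the equal mixture of

$$([a+w],1)\quad\text{and}\quad([a+w+x],0),$$

where $w$ is $w_n$ conditioned on $\|w_n\|\le1/2$. These points stay inside $[0,Q)^d$, because $2K+1/2<3d$. The positive points are within distance $1$ of $a$. The negative points are at distance at least $2K-1\ge K$. So $\mathbb P_a$ is finitely supported and $K$-separated.

The assumption $D(\mathbb P_a)\le1/3$ says that

$$E_\omega\max_{S\in\mathcal S_\omega}\big\{P(a+w\in S)-P(a+w+x\in S)\big\}\ge1/3 .$$

By (15), removing the conditioning changes the expression in braces by at most $0.02$. At non-interior points we use $F\ge-1$. Altogether,

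$$E_\omega\int_G\max_{S\in\mathcal S_\omega}F(S,a)\,da\ge0.994\left(\tfrac13-0.02\right)-0.006>\tfrac14 .$$

Hence Theorem 6 applies to $\mathcal S_\omega$ for some $\omega$.

### Concluding the proof

The character given by Theorem 6 has the form $\chi(y)=e^{i\xi(y)}$ for a linear functional $\xi$ on $\mathbb R^d$. By (13),

$$\exp\left(-\frac{E_\alpha|\xi|}{\rho n}\right)=|\hat\mu(\chi)|^2\ge\frac12,$$

so $E_\alpha|\xi|<\rho n$. Since $1-\cos t\le|t|$, we also have

$$\frac1{100}\le1-\mathrm{Re}\,\hat\nu(\chi)\le2K\,E_\beta|\xi| .$$

Thus $E_\alpha|\xi|<\Delta\,E_\beta|\xi|$ with $\Delta=200K\rho n$. As $\alpha$ and $\beta$ were arbitrary, no finitely supported $\Delta$-obstruction exists. Lemma 5 gives

$$c_1\le800K\rho n\le CK(k\log d)^8.\qquad\square$$

## Appendix 4 Standard inequalities

**Lemma 12** (VC classes) *Let $\mathcal S$ have VC dimension at most $k$, where $k\ge1$.*

*(a) (Haussler, 1995) Let $\kappa$ be a probability measure for which the sets are measurable, and let $0<\eta\le1$. Any subfamily with pairwise distances $\kappa(S\triangle S')>\eta$ has at most $e(k+1)(2e/\eta)^k\le(30/\eta)^k$ members. A maximal such subfamily is an $\eta$-net.*

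*(b) (Sauer's lemma) On $t$ points, $\mathcal S$ has at most $(t+1)^k$ traces.*

*(c) (Vershynin, 2018, Sect. 8.3) The Rademacher complexity of $\mathcal S$ on any $t$ points is at most $C\sqrt{k/t}$.*

**Lemma 13** (Information inequalities)

*(a) Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals on disjoint blocks. In particular, $\mathrm I(Y;\theta)\ge\sum_i\mathrm I(Y;\theta_i)$ if the $\theta_i$ are independent.*

*(b) If $\theta$ is a fair bit and $S$ has conditional law $P_\theta$ on a finite set, then $\mathrm I(S;\theta)\ge\frac14\|\sqrt{P_0}-\sqrt{P_1}\|_2^2$.*

*(c) The total variation distance between $P_0$ and $P_1$ is at most $\|\sqrt{P_0}-\sqrt{P_1}\|_2$.*

Part (a) follows from the chain rule. For (b), apply $\mathrm{KL}(P_i\|\bar P)\ge\|\sqrt{P_i}-\sqrt{\bar P}\|_2^2$ with $\bar P=(P_0+P_1)/2$, and then the triangle inequality. Part (c) follows from the Cauchy–Schwarz inequality.

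We also used Khintchine's inequality in the form $E|\sum_i\theta_iv_i|\ge\|v\|_2/\sqrt2$, for independent uniform signs $\theta_i$ (Szarek, 1976).

## References

Alon, N., Fox, J., & Zhao, Y. (2019). Efficient arithmetic regularity and removal lemmas for induced bipartite patterns. *Discrete Analysis*, 2019:3.

Alon, N., Hanneke, S., Holzman, R., & Moran, S. (2021). A theory of PAC learnability of partial concept classes. In *FOCS*. arXiv:2107.08444.

Alweiss, R., Lovett, S., Wu, K., & Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics, 194*(3), 795–815.

Andoni, A. (2017). High frequency moments via max-stability. In *ICASSP*.

Andoni, A., Jayram, T. S., & Pătraşcu, M. (2010). Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In *SODA*.

Andoni, A., Krauthgamer, R., & Razenshteyn, I. (2018). Sketching and embedding are equivalent for norms. *SIAM Journal on Computing, 47*(3), 890–916.

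Ashlagi, Y., Livni, R., Moran, S., & Waknine, T. (2026). Margin in abstract spaces. arXiv:2603.07221.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences, 68*(4), 702–732.

Bourneuf, R., Kiladjian, A., & Thomassé, S. (2026). Ramsey obstructions to disambiguation. arXiv:2609.16359.

Chornomaz, B., Moran, S., & Waknine, T. (2025). On reductions and representations of learning problems in Euclidean spaces. In *STOC*. arXiv:2411.10784.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A, 69*(2), 217–232.

Impagliazzo, R., Moore, C., & Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics, 28*(1), 173–176.

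Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM, 53*(3), 307–323.

Ivanov, G., Jung, A., & Naszódi, M. (2026). The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751.

Kabán, A., & Reeve, H. (2024). Structure discovery in PAC-learning by random projections. *Machine Learning*. https://doi.org/10.1007/s10994-024-06531-0

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*. arXiv:2003.04180.

Pisier, G. (1978). Some results on Banach spaces without local unconditional structure. *Compositio Mathematica, 37*(1), 3–19.

Sisask, O. (2021). Convolutions of sets with bounded VC-dimension are uniformly continuous. *Discrete Analysis*, 2021:1.

Steinke, T., & Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. In *COLT*.

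Szarek, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica, 58*, 197–208.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Mathematica, 50*, 163–182.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wojtaszczyk, P. (1991). *Banach spaces for analysts*. Cambridge University Press.
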